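\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{param}{Parameter Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{DAGDA-VR}}
\allowdisplaybreaks

\title{Jointly Optimal Sample and Communication Complexities in Single-Loop
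Decentralized Minimax Optimization,\\ With and Without Bounded Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a single-loop method, \alg{}, for stochastic nonconvex strongly-concave minimax problems on a directed, possibly time-varying network of $M$ agents. It communicates once per iteration, and the variance of its mean-squared smooth oracles may be unbounded. With condition number $\kappa$ and mixing time $\tau$, it finds an $\epsilon$-stationary point of the primal function in $\cO(\sqrt\kappa\,\tau\epsilon^{-2})$ rounds. For small $\epsilon$, each agent makes $\cO(\kappa^{3/2}\epsilon^{-3}/M)$ oracle calls if the variance is uniformly bounded, and $\cO(\kappa^{3}\epsilon^{-4}/M)$ calls if it is only known to be finite at the starting point. The first oracle bound matches a known lower bound. We prove matching lower bounds for the second, for every intermediate rate of quadratic variance growth, and for the number of rounds. The $\kappa^3\epsilon^{-4}$ lower bound holds for all algorithms, and the others hold for zero-respecting algorithms.
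\end{abstract}

\section{Introduction}
We study a network of $M$ agents whose common task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\max_{y\in\R^m} f(x,y)\triangleq\frac1M\sum_{i=1}^M f_i(x,y).
\end{equation}
Each $f_i$ is $L$-smooth, $\mu$-strongly concave in $y$, and possibly nonconvex in $x$. Agent $i$ sees only stochastic gradients of $f_i$. It keeps a local copy $(x_i,y_i)$ of the variables and exchanges messages with its neighbors. The goal is to agree on a point where the primal function $\Phi(\cdot)\triangleq\max_y f(\cdot,y)$ has gradient norm at most $\epsilon$.

Zhang, Mancino-Ball, Aybat and Xu \cite{source} showed that one communication round per iteration is enough to obtain $\epsilon^{-3}$ oracle calls and $\epsilon^{-2}$ rounds together. Let $\kappa=L/\mu$, and let $1-\rho$ be the spectral gap of a doubly stochastic mixing matrix, which need not be symmetric. Their method \texttt{DGDA-VR} uses
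\[
\cO\big(\kappa^3\max\{\kappa,(1-\rho)^{-2}\}\epsilon^{-3}\big)\ \text{calls per agent},\qquad
\cO\big(\kappa^2\max\{\kappa,(1-\rho)^{-2}\}\epsilon^{-2}\big)\ \text{rounds}.
\]
This leaves two questions. First, the theorem assumes that the oracle variance is bounded on all of $\R^{d+m}$. That fails already for subsampled quadratics, such as the game in the experiments of \cite{source}. What is the complexity without this assumption? Second, what dependence on $\kappa$, $\rho$ and $M$ can a single loop with a single communication achieve?

\paragraph{Contributions.}
We answer both questions with one algorithm. We allow the variance at $z=(x,y)$ to be as large as $\sigma^2+B^2\|z\|^2$. The setting of \cite{source} is $B=0$, while $B=\sqrt2L$ covers every mean-squared smooth oracle with finite variance at the origin. Let $\Delta$ bound the initial primal gap. For small $\epsilon$, \alg{} has the following properties.
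\begin{enumerate}
\item It uses $\cO(\sqrt\kappa\,\tau L\Delta\epsilon^{-2})$ rounds, whatever the value of $B$. One can take $\tau=\lceil(1-\rho)^{-1}\rceil$ in the setting of \cite{source}, and $\tau=\cO((1-\rho)^{-1/2})$ for a symmetric matrix. The graph may also change over time and be disconnected in every single round.
\item For $B=0$, each agent makes $\cO(\kappa^{3/2}L\Delta\sigma/(M\epsilon^3))$ oracle calls.
\item For $B>0$, each agent makes $\cO(\kappa^2B(L+\kappa B)\Delta^2/(M\epsilon^4))$ oracle calls.
\end{enumerate}
We prove lower bounds that match items 1 and 3 up to absolute constants. Item 2 matches the lower bound of \cite{ZWY}. Thus removing the variance bound costs one power of $1/\epsilon$, doubles the exponent of $\kappa$, and leaves the number of rounds unchanged.

\paragraph{Notation and definitions.}
Local vectors are stacked as the rows of matrices such as $X\in\R^{M\times d}$, and $[X,Y]$ is horizontal concatenation. For these matrices we use the \emph{normalized} inner product $\ip{X}{X'}=\frac1M\sum_i\ip{x_i}{x_i'}$ and its norm. A vector is identified with the matrix whose rows all equal it; this preserves norms. We write $\Pi=\frac1M\mathbf 1\mathbf 1^\top$, $\bar X=\Pi X$ and $X_\perp=X-\bar X$. Row $i$ of $\nabla F(X,Y)$ is $\nabla f_i(x_i,y_i)$. The spectral norm is $\|\cdot\|_2$, and $y^*(x)=\arg\max_yf(x,y)$.

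\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:method} presents the method and the results. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Method & Oracle calls per agent & Rounds & Requirement\\
\midrule
\texttt{DGDA-VR} \cite{source} & $\kappa^3\max\{\kappa,(1-\rho)^{-2}\}\epsilon^{-3}$ & $\kappa^2\max\{\kappa,(1-\rho)^{-2}\}\epsilon^{-2}$ & BV\\
DREAM \cite{DREAM} & $\kappa^3\epsilon^{-3}/M$ & $\kappa^2(1-\rho)^{-1/2}\epsilon^{-2}$ & BV, Sym, Multi\\
VR-SPDE \cite{SPDE} & $\kappa^{3/2}\epsilon^{-3}$ & -- & BV, $M=1$\\
\midrule
\textbf{This paper} & $\kappa^{3/2}\epsilon^{-3}/M$ & $\sqrt\kappa\,\tau\epsilon^{-2}$ & BV\\
Lower bounds & $\kappa^{3/2}\epsilon^{-3}/M$ \cite{ZWY} & $\sqrt\kappa\,\tau\epsilon^{-2}$ (Thm.~\ref{thm:comm}) & BV\\
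\midrule
\textbf{This paper} & $\kappa^{3}\epsilon^{-4}/M$ & $\sqrt\kappa\,\tau\epsilon^{-2}$ & none\\
Lower bounds & $\kappa^{3}\epsilon^{-4}/M$ (Thm.~\ref{thm:sample}) & $\sqrt\kappa\,\tau\epsilon^{-2}$ (Thm.~\ref{thm:comm}) & none\\
\bottomrule
\end{tabular}
\caption{Leading terms under mean-squared smoothness, omitting $L,\Delta,\sigma$ and, for DREAM, logarithms. BV: bounded variance. Sym: symmetric mixing matrix. Multi: several rounds per iteration. Here $\tau\asymp(1-\rho)^{-1}$ in general and $\tau\asymp(1-\rho)^{-1/2}$ under Sym. The VR-SPDE bound is for the Moreau envelope of $\Phi$.}
\label{tab}
\end{table}

\paragraph{Decentralized optimization.}
For convex minimization, single-loop acceleration is achieved by Acc-GT \cite{AccGT}, by OGT \cite{OGT}, and by the dual method ADOM \cite{ADOM}. From Acc-GT we take the idea of paying for tracking errors with Bregman terms. From OGT we take loopless Chebyshev acceleration, and our treatment of the multipliers is related to the error feedback in ADOM. Communication lower bounds that split a chain between distant agents appear in \cite{Scaman}, and in \cite{Liang} for digraphs with column-stochastic weights.

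\paragraph{Minimax optimization.}
With exact gradients and one agent, the optimal complexity is $\sqrt\kappa\,\epsilon^{-2}$ \cite{Li21,Zhang21}. A slowly moving proximal center was introduced in smoothed GDA \cite{smoothed}; see also \cite{Yang22}, which ends with a refinement step. Recent centralized single-loop methods add dual momentum to such a center. They reach $\sqrt\kappa\,\epsilon^{-2}$ after a fixed-center warm-up \cite{MCEGM}, and $\kappa^{3/2}\epsilon^{-3}$ with variance reduction \cite{SPDE}. We use these devices too, with the STORM estimator \cite{STORM}. Among decentralized methods, VRLM \cite{VRLM} handles regularizers with a primal step of order at most $1/(L\kappa^2)$, and DAMA \cite{DAMA} attains $\kappa^3\epsilon^{-3}/M$ calls per agent under a PL condition.

\paragraph{Unbounded variance.}
Our variance assumption is known as the Blum--Gladyshev condition. For centralized nonconvex minimization, Fazla et al.\ \cite{Fazla} showed that it raises the complexity under mean-squared smoothness to $\epsilon^{-4}$; see also \cite{Upadhyay}. That exponent of $\epsilon$ is theirs. To our knowledge, the tight minimax complexity under this condition was unknown even for one agent.

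\paragraph{Comparison with DGDA-VR, DREAM and VR-SPDE.}
Table~\ref{tab} lists the closest results. Under the assumptions of \cite{source}, we save a factor $\kappa^{3/2}(1-\rho)\max\{\kappa,(1-\rho)^{-2}\}$ in rounds and a factor $M\kappa^{3/2}\max\{\kappa,(1-\rho)^{-2}\}$ in oracle calls. Our messages contain three vectors of length $d+m$ instead of two. Relative to DREAM, we save $\kappa^{3/2}$ in both measures and remove the inner communication loop. Relative to VR-SPDE, we obtain the same total order, divided among $M$ agents and for $\nabla\Phi$ itself.

\section{Preliminaries}\label{sec:prelim}
All agents start at a common point, which we take to be the origin.

\begin{assumption}\label{as:f}
Each $f_i$ has an $L$-Lipschitz gradient and is $\mu$-strongly concave in $y$. Moreover, $\Phi(0)-\inf\Phi\le\Delta$ for some $\Delta>0$.
\end{assumption}

\begin{assumption}\label{as:oracle}
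Samples $\xi$ are independent across agents and draws, and $\E[\tilde\nabla f_i(z;\xi)]=\nabla f_i(z)$. There are $\sigma\ge0$ and $B\in[0,2L]$ such that, for all $i,z,z'$,
\[
\E\|\tilde\nabla f_i(z;\xi)-\tilde\nabla f_i(z';\xi)\|^2\le L^2\|z-z'\|^2,\qquad
\E\|\tilde\nabla f_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2+B^2\|z\|^2 .
\]
\end{assumption}
If the variance at the origin is at most $\sigma_0^2$, the first inequality implies the second with $\sigma^2=2\sigma_0^2$ and $B^2=2L^2$.

\begin{assumption}\label{as:net}
The mixing matrices $W_t$ are deterministic, nonnegative and doubly stochastic. For $i\ne j$, $(W_t)_{ij}>0$ only if $j$ can send to $i$ in round $t$. One of the following holds.
\begin{enumerate}
\item[(a)] There is an integer $\tau\ge1$ with $\|W_{t+\tau-1}\cdots W_t-\Pi\|_2\le\frac12$ for all $t$.
\item[(b)] $W_t=W=W^\top$ and $\|W-\Pi\|_2\le\rho<1$. In this case we put $\tau=\sqrt{2/(1-\rho)}$.
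\end{enumerate}
\end{assumption}
Any fixed $W$ with $\|W-\Pi\|_2\le\rho<1$ satisfies (a) with $\tau=\lceil(1-\rho)^{-1}\rceil$. Hence the assumptions of \cite{source} imply ours with $B=0$.

\begin{definition}
Given $\beta\in(0,1]$ and a batch size $b$, each agent draws $b$ fresh samples. Let $\tilde\nabla F$ stack the resulting minibatch gradients. Using the same samples at $Z$ and $Z'$, set
\[
\mathrm{VR}_x(V,Z,Z')=\tilde\nabla_xF(Z')+(1-\beta)\big(V-\tilde\nabla_xF(Z)\big).
\]
The estimator $\mathrm{VR}_y$ is defined in the same way.
\end{definition}

\begin{definition}\label{def:zr}
An agent \emph{knows} a coordinate if that coordinate was nonzero in one of its oracle answers, or was known to an agent when that agent sent it a message. An algorithm is \emph{zero-respecting} if the queries and the output of each agent are supported on the coordinates it knows, and the points at which a sample is used are chosen before the sample is drawn. Local computation and message size are unrestricted.
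\end{definition}

\section{\alg{} Method}\label{sec:method}
Algorithm~\ref{alg} states the method, Decentralized Anchored Gradient Descent Ascent with Variance Reduction. It is zero-respecting. Row $i$ of $U$ is a proximal center for agent $i$, and line 8 takes one step toward the corresponding proximal point. The average of the centers follows a slow anchor $A$. Their differences act as multipliers for consensus in $x$. These multipliers and $Y$ are accelerated together through a momentum $P$ and a position $Q$. The private copies $P',Q'$ make the multipliers sum to zero exactly. Finally, $D$ tracks the network average of a running mean $H$ of the dual gradients.

\begin{algorithm}[t]
\caption{\alg{}}\label{alg}
\begin{algorithmic}[1]
\STATE Let $[V_0^x,V_0^y]$ be a minibatch gradient at $0$ with $\lceil K\rceil$ samples per agent, and let $U_0=\alpha V_0^x$. All other matrices, including $X_{-1}$, start at $0$. Write $\Xi_t=[A_t,D_t,P_t,Q_t]$.
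\FOR{$t=0,\dots,T-1$}
\STATE $I_t=[X_t,\ D_t+\alpha V_t^y-H_t]$
\STATE $\Theta_t=[\eta(X_t-A_t),\ \ \alpha V_t^y-H_t,\ \ \gamma I_t-2aP_t,\ \ P_t+3\gamma I_t]$
\STATE $\Xi_{t+1}=W_t\Xi_t+h\Theta_t$ \hfill (the only communication)
\STATE $[H_{t+1},P'_{t+1},Q'_{t+1}]=[H_t,P'_t,Q'_t]+h[\alpha V_t^y-H_t,\ \gamma X_t-2aP_t',\ P_t'+3\gamma X_t]$
\STATE $[U_{t+1},Y_{t+1}]=(1-h)[U_t,Y_t]+h\big(Q_t+[A_t-Q_t',0]\big)$
\STATE $V^x_{t+1}=\mathrm{VR}_x(V_t^x,[X_{t-1},Y_t],[X_t,Y_{t+1}])$, \quad $X_{t+1}=U_{t+1}-\alpha V_{t+1}^x$
\STATE $V^y_{t+1}=\mathrm{VR}_y(V_t^y,[X_t,Y_t],[X_{t+1},Y_{t+1}])$
\ENDFOR
\STATE \textbf{Output:} $[X^{\av},Y^{\av}]$, the average of $[X_t,Y_t]$ over $T-n_0\le t<T$.
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{as:net}(b), let $\varrho\in(0,1)$ solve $2\varrho/(1+\varrho^2)=(1+\rho)/2$, let $\Xi_0^-=0$, and replace line 5 by
\begin{equation}\label{eq:cheb}
\Xi_{t+1}=(1+\varrho^2)\tfrac{\mathbf I+W}2\,\Xi_t-\varrho^2\Xi_t^-+h\Theta_t,\qquad \Xi_{t+1}^-=\Xi_t+h\Theta_t .
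\end{equation}
This is still one communication per iteration.

Let $\Lambda_0^2\ge\sigma^2+\frac1M\sum_i\|\nabla f_i(0)\|^2$. For $\epsilon>0$, define
\begin{gather*}
\iota=\ln\Big(e+\kappa+\frac{\Lambda_0}\epsilon+\frac{L\Delta}{\epsilon^2}\Big),\qquad
K=\frac{L\Delta}{\epsilon^2}+\iota,\qquad
\bar\sigma=\sigma+\sqrt\kappa\,\epsilon+\frac BL\big(\sqrt\kappa K\epsilon+\kappa\Lambda_0\big),\\
\varsigma=\frac{\bar\sigma}{\sqrt\kappa\,\epsilon},\qquad J_0=\min\{\varsigma,K/\iota\},\qquad J_1=\min\{\varsigma,K\}.
\end{gather*}
Note that $1\le J_0\le J_1$. We will show that $\cO(\bar\sigma^2)$ bounds the expected variance at the query points.

\begin{param}\label{par}
For absolute constants $\gamma$ (small) and $C_b$ (large), let
\[
\alpha=\frac\gamma L,\quad h=\frac\gamma\tau,\quad a=\frac{\gamma}{4\sqrt\kappa},\qquad
\beta_k=\frac{ah}{J_k},\quad\lambda_k=1+\frac{J_k}{a^2M},\quad b_k=\frac{C_b\lambda_kh}a\quad(k=0,1).
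\]
Let $n=\lceil64K/(ah)\rceil$ and $n_0=\lceil1/\beta_0\rceil$. Let $\theta$ be uniform on $\{0,\dots,n-1\}$, common to all agents and independent of the samples. The $T=2n+\theta$ iterations form three consecutive phases, with no reset between them.
\begin{itemize}
\item Phases I and III each have $n$ iterations, with $\eta=0$ and $\beta=\beta_0$. Iteration $j=0,\dots,n-1$ of the phase uses $b=\big\lceil b_0\big(1+\kappa\varsigma^2J_0^{-2}e^{-\beta_0(n-j)/16}\big)\big\rceil$.
\item Phase II has $\theta$ iterations, with $\eta=\gamma a$, $\beta=\beta_1$ and $b=\lceil b_1\varsigma^2/J_1^2\rceil$.
\end{itemize}
\end{param}

\subsection{Main Results}
With $\bar x=\frac1M\sum_ix_i^{\av}$, we measure stationarity, consensus and dual error together by
\[
\mathrm{Err}=\|\nabla\Phi(\bar x)\|^2+\frac{L^2}M\sum_{i=1}^M\Big(\kappa^2\|x_i^{\av}-\bar x\|^2+\|y_i^{\av}-y^*(\bar x)\|^2\Big).
\]

\begin{theorem}\label{thm:main}
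There are absolute constants $\gamma,C_b,C$ such that, under Assumptions~\ref{as:f}--\ref{as:net} and Parameter Condition~\ref{par}, \alg{} satisfies $\E[\mathrm{Err}]\le C\epsilon^2$ for every $\epsilon>0$. It uses $T=\cO(\sqrt\kappa\,\tau K)$ communication rounds, and each agent makes
\begin{equation}\label{eq:cost}
\cO\bigg(\Big(\frac1M+\frac1{\kappa J_0}\Big)\Big(\frac{\kappa^{3/2}K\bar\sigma}{\epsilon}+\frac{\kappa^2\bar\sigma^2}{\epsilon^2}\Big)+\sqrt\kappa\,\tau K\bigg)
\end{equation}
oracle calls. The constants in $\cO(\cdot)$ are absolute.
\end{theorem}

Running the method with $\epsilon/\sqrt C$ gives $\E\|\nabla\Phi(\bar x)\|\le\epsilon$. Now fix all other parameters, with $\sigma+B>0$, and let $\epsilon\to0$. Then $K\sim L\Delta/\epsilon^2$ and $J_0\to\infty$. Also $\bar\sigma\to\sigma$ if $B=0$, and $\bar\sigma\sim B\sqrt\kappa\Delta/\epsilon$ if $B>0$. Substituting in \eqref{eq:cost} gives the following.

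\begin{corollary}\label{cor}
For all sufficiently small $\epsilon$, \alg{} uses $\cO(\sqrt\kappa\,\tau L\Delta\epsilon^{-2})$ rounds, and the number of oracle calls per agent is
\[
\cO\Big(\frac{\kappa^{3/2}L\Delta\sigma}{M\epsilon^3}\Big)\quad\text{if }B=0<\sigma,\qquad\qquad
\cO\Big(\frac{\kappa^2B(L+\kappa B)\Delta^2}{M\epsilon^4}\Big)\quad\text{if }B>0 .
\]
\end{corollary}

\begin{remark}
Since $\nabla\Phi$ is $2\kappa L$-Lipschitz, the theorem also gives $\frac1M\sum_i\E\|\nabla\Phi(x_i^{\av})\|^2=\cO(\epsilon^2)$ for the agents' own outputs. The dual consensus error is $\cO(\epsilon^2/L^2)$. Averaging $Y^{\av}$ for $\cO(\tau\ln(2\kappa))$ more rounds lowers it to the level $\cO(\epsilon^2/(\kappa L)^2)$ of \cite[Theorem 2]{source}, without changing the order of $T$.
\end{remark}

For $B=0$, $\kappa\ge8$ and small $\epsilon$, zero-respecting algorithms need $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ calls in total \cite[Theorem 5.1]{ZWY}. The next two theorems show that the other bounds in Corollary~\ref{cor} are tight as well. Their instances satisfy Assumptions~\ref{as:f} and~\ref{as:oracle} with $\sigma=0$ and $\Lambda_0=\cO(\epsilon)$. An algorithm \emph{succeeds} if its output $\hat x$ has $\E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance with the given parameters.

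\begin{theorem}\label{thm:sample}
There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, every network, and all sufficiently small $\epsilon$.
\begin{enumerate}
\item[(i)] If $0<B\le2L$, every successful algorithm needs a total budget of $\Omega(\kappa^3B^2\Delta^2\epsilon^{-4})$ samples. This holds for quadratics with $d=m=2$, even if samples may be reused without limit.
\item[(ii)] If $0<B\le\mu$, every successful zero-respecting algorithm needs a total budget of $\Omega(\kappa^2BL\Delta^2\epsilon^{-4})$ samples.
\end{enumerate}
\end{theorem}
Part (i) matches Corollary~\ref{cor} for $B\ge\mu$, and part (ii) matches it for $B\le\mu$.

\begin{theorem}\label{thm:comm}
Let $\kappa\ge40$, $\rho\in[\frac{11}{12},1)$ and $\epsilon^2\le L\Delta/90$. There is a fixed directed network, with a doubly stochastic $W$ satisfying $\|W-\Pi\|_2\le\rho$, on which every successful zero-respecting algorithm needs $\Omega\big(\sqrt\kappa L\Delta(1-\rho)^{-1}\epsilon^{-2}\big)$ rounds, even with exact gradients. If $W$ must be symmetric, the same holds with $(1-\rho)^{-1/2}$.
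\end{theorem}
In particular, the factor $(1-\rho)^{-1/2}$ in the lower bound quoted in \cite[Table 1]{source} cannot be attained by such algorithms over the whole class of matrices allowed there.

\section{Conclusion}
A single loop with one communication per iteration attains the optimal leading oracle and communication complexities for \eqref{eq:problem}, with or without a uniform variance bound. The method needs bounds on the problem parameters. We have not optimized its constants or lower-order terms, and we report no experiments. Extending Theorems~\ref{thm:sample}(ii) and~\ref{thm:comm} beyond zero-respecting algorithms is left open.

\appendix
\section{Notation}
In the proof of Theorem~\ref{thm:main} we multiply the functions, the oracles and $\epsilon$ by $\alpha$. This preserves $X_t,Y_t,\kappa,K,\iota,\varsigma$ and $\mathrm{Err}/\epsilon^2$. We may therefore assume
\[
\alpha=1,\qquad L=\gamma,\qquad\mu=\gamma/\kappa,\qquad a^2=\gamma\mu/16 .
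\]
The letter $C$ denotes an absolute constant that may change from line to line. It does not depend on $\gamma$ until $\gamma\le1/9$ is fixed in Lemma~\ref{lem:fund}. It does not depend on $C_b$ until $C_b$ is fixed in Lemma~\ref{lem:phases}. Until the last step, $\theta\in\{0,\dots,n\}$ is deterministic.

For any sequence, let $\dd c_t=(c_{t+1}-c_t)/h$. Its running mean $\hat c_t$ is defined by $\hat c_0=0$ and $\dd\hat c_t=c_t-\hat c_t$. Superscripts $x,y$ denote the two blocks of a matrix. We set
\begin{align*}
E_t&=[V_t^x-\nabla_xF(X_{t-1},Y_t),\ V_t^y-\nabla_yF(X_t,Y_t)], & N_t&=E_t-\hat E_t,\\
G_t&=[X_t,\ -\nabla_yF(X_t,Y_t)], & R_t&=G_t-\hat G_t,\quad R_{-1}=0,\\
S_t&=[X_t+\nabla_xF(X_t,Y_t),\ Y_t].
\end{align*}
For $u\in\R^d$ let $\cF_u=\{[U,Y]:\bar U=u,\ Y_\perp=0\}$. The orthogonal projection of $G_t$ on the subspace $\cF_0$ is $g_t=[X_{t,\perp},\bar G_t^y]$. Its noisy version is $\tilde g_t=g_t-[0,\bar E_t^y]\in\cF_0$.

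\section{The Overview of the Proof}
Acceleration damps the momentum only at rate $a\asymp\kappa^{-1/2}$, so it cannot absorb network errors that are a constant fraction of the momentum. We avoid this by rewriting the proximal subproblem as the minimization of a smooth \emph{convex} function $\phi$ with $G_t=\nabla\phi(S_t)$. The network then perturbs only the point at which $\nabla\phi$ is evaluated. This perturbation is driven by $R_t$, $g_t$ and the noise (Lemma~\ref{lem:cons}), and convexity supplies negative multiples of $\|R_t\|^2$ and $\|g_t\|^2$ (Lemma~\ref{lem:dual}). The latter step combines an exponentially weighted interpolation inequality, as in the Zames--Falb analysis of \cite{LRP}, with the inexact-oracle viewpoint of \cite{DGN}.

The result is a pathwise descent inequality (Lemma~\ref{lem:fund}). Noise enters it only through its network average $\bar E_t$ and its fluctuation $N_t$, which gives the speedup in $M$ (Lemma~\ref{lem:noise}). The same inequality limits how far the iterates travel, and hence the variance they meet (Lemma~\ref{lem:phases}).

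\section{Convergence Analysis}
Define
\[
\phi_i(u,y)=\max_x\big\{\ip ux-\tfrac12\|x\|^2-f_i(x,y)\big\},\qquad\phi([U,Y])=\frac1M\sum_i\phi_i(u_i,y_i).
\]
Let $S^\star(u)$ minimize $\phi$ on $\cF_u$. Put $\phi^\star(u)=\phi(S^\star(u))$ and $\psi(u)=\frac12\|u\|^2-\phi^\star(u)$.

\begin{lemma}\label{lem:phi}
The function $\phi$ is $2$-smooth and $\frac\mu4$-strongly convex, and $\nabla\phi(S_t)=G_t$. For each $u$ there is $z^\star=(x^\star,y^\star)$ with
\[
y^\star=y^*(x^\star),\qquad u-x^\star=\nabla\Phi(x^\star),\qquad S^\star(u)=[x^\star+\nabla_xF(z^\star),y^\star].
\]
Moreover, $\inf\Phi\le\psi(u)\le\Phi(u)$, and for all $u'$,
\begin{equation}\label{eq:star}
\phi^\star(u')\ge\phi^\star(u)+\ip{x^\star}{u'-u},\qquad\|S^\star(u')-S^\star(u)\|^2\le\tfrac8\mu\|u'-u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
At $s=(u,y)$, the maximizer $x$ in $\phi_i$ is the unique solution of $u=x+\nabla_xf_i(x,y)$, and $\nabla\phi_i(s)=(x,-\nabla_yf_i(x,y))$. This gives $\nabla\phi(S_t)=G_t$. Take two points $s,s'$ with corresponding pairs $z=(x,y)$ and $z'$. Then
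\[
(1-\gamma)\|z-z'\|\le\|s-s'\|\le(1+\gamma)\|z-z'\|,\qquad\|\nabla\phi_i(s)-\nabla\phi_i(s')\|\le(1+\gamma)\|z-z'\| ,
\]
so $\phi_i$ is $2$-smooth. The function $\phi_i-\frac\mu2\|y\|^2$ is a maximum of convex functions. Hence $\ip{\nabla\phi_i(s)-\nabla\phi_i(s')}{s-s'}$ is at least $\mu\|y-y'\|^2$. By cocoercivity it is also at least $\frac12\|x-x'\|^2$. The average of these two bounds is at least $\frac\mu2\|z-z'\|^2\ge\frac\mu4\|s-s'\|^2$.

Optimality means $\nabla\phi(S^\star(u))\perp\cF_0$. That is, all local maximizers equal one point $x^\star$, and $\nabla_yf(x^\star,y^\star)=0$. Averaging $u_i=x^\star+\nabla_xf_i(z^\star)$ gives $u=x^\star+\nabla\Phi(x^\star)$. It follows that $\psi(u)=\Phi(x^\star)+\frac12\|x^\star-u\|^2\ge\inf\Phi$. Taking $x=u$ in each maximum gives $\psi(u)\le f(u,y^\star)\le\Phi(u)$.

The first bound in \eqref{eq:star} is the gradient inequality for $\phi$ at $S^\star(u)$. For the second, let $x^{\star\prime}$ correspond to $u'$. Then
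\[
\ip{\nabla\phi(S^\star(u'))-\nabla\phi(S^\star(u))}{S^\star(u')-S^\star(u)}=\ip{x^{\star\prime}-x^\star}{u'-u}.
\]
The left side is at least $\frac12\|x^{\star\prime}-x^\star\|^2$, so both sides are at most $2\|u'-u\|^2$. Strong convexity finishes the proof.
\end{proof}

\subsection{Bound of Consensus Error}
\begin{lemma}\label{lem:mix}
Let $\chi_0=0$ and $\chi_{t+1}=e^{-1/(2\tau)}\chi_t+2h\|\Theta_{t,\perp}\|$. Then $\dd\bar\Xi_t=\bar\Theta_t$ and $\|\Xi_{t,\perp}\|\le\chi_t$.
\end{lemma}
\begin{proof}
We have $\Xi_t=h\sum_{s<t}\mathcal W_{s,t}\Theta_s$ for certain matrices $\mathcal W_{s,t}$. It suffices to show that their row and column sums are $1$ and that $\|\mathcal W_{s,t}-\Pi\|_2\le2e^{-k/(2\tau)}$, where $k=t-1-s$.

In case (a), $\mathcal W_{s,t}$ is a product of $k$ consecutive mixing matrices, so this norm is at most $2^{-\lfloor k/\tau\rfloor}$.

In case (b), \eqref{eq:cheb} gives $\mathcal W_{s,t}=\mathsf p_k(\frac{\mathbf I+W}2)$, where $\mathsf p_{-1}=\mathsf p_0=1$ and $\mathsf p_{k+1}(v)=(1+\varrho^2)v\,\mathsf p_k(v)-\varrho^2\mathsf p_{k-1}(v)$. Thus $\mathsf p_k(1)=1$. Every other eigenvalue $v$ lies in $[0,\frac{1+\rho}2]$, so $(1+\varrho^2)v=2\varrho\cos\omega$ with $\omega\in[0,\frac\pi2]$. Solving the recurrence,
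\[
|\mathsf p_k(v)|=\varrho^k\Big|\frac{\cos((k+\frac12)\omega)}{\cos(\omega/2)}+(1-\varrho)\frac{\sin k\omega}{\sin\omega}\Big|
\le\varrho^k\big(\sqrt2+(1-\varrho)k\big)\le2e^{-(1-\varrho)k/2},
\]
with the limiting value at $\omega=0$. Finally, $(1-\varrho)^2=(1+\varrho^2)\frac{1-\rho}2\ge\tau^{-2}$.
\end{proof}

We compare the iterates with the following reference sequences:
\begin{gather*}
u_t=\bar A_t,\qquad r_t=\bar X_t-u_t,\qquad w_t=\bar P_t-[P_t',0],\qquad q_t=\bar Q_t-[Q_t',0],\\
\delta_t=[U_t,Y_t]-q_t+w_t-[u_t,0],\qquad o_t=q_t-2w_t+[u_t-\hat E^x_{t,\perp},0],\\
S_t^\circ=o_t+\dd o_t,\qquad\varepsilon_t=S_t-S_t^\circ .
\end{gather*}
By Lemma~\ref{lem:mix}, $\bar D_t=\bar H_t$, and hence $\bar I_t-[X_t,0]=-\tilde g_t$. Lines 5--7 then give, with $c_t=Q_{t,\perp}+[A_{t,\perp},0]$,
\begin{equation}\label{eq:rec}
\dd u_t=\eta r_t,\quad\dd w_t=-2aw_t-\gamma\tilde g_t,\quad\dd q_t=w_t-3\gamma\tilde g_t,\quad\dd[U_t,Y_t]=w_t-\delta_t+c_t .
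\end{equation}
Thus $w_t,q_t\in\cF_0$, $o_t\in\cF_{u_t}$ and $o_0=0$. Let $\pi_t=\nabla_xF(X_t,Y_t)-\nabla_xF(X_{t-1},Y_t)$. Since $X_t=U_t-V_t^x$, we have $S_t=[U_t-E_t^x+\pi_t,Y_t]$. Substitution yields
\begin{align}
[U_t-E_t^x,Y_t]&=o_t+w_t+\delta_t-[\bar E_t^x+N^x_{t,\perp},0],\label{eq:pos}\\
\dd o_t&=w_t-\gamma g_t+\nu_t+[\eta r_t,0],\qquad\nu_t\triangleq4aw_t+[-N^x_{t,\perp},\gamma\bar E_t^y]\in\cF_0,\label{eq:o}\\
\dd\delta_t&=-\delta_t+c_t-2aw_t+2\gamma\tilde g_t-[\eta r_t,0],\label{eq:delta}\\
\varepsilon_t&=\delta_t+\gamma\tilde g_t-4aw_t+[\pi_t-\bar E_t^x-\eta r_t,0].\label{eq:eps}
\end{align}

Let $S_t^\star$ and $z_t^\star=(x_t^\star,y_t^\star)$ correspond to $u_t$, and put $p_t=u_t-x_t^\star=\nabla\Phi(x_t^\star)$. Define
\[
\ell_t(S)=\phi(S_t)+\ip{G_t}{S-S_t},\qquad\cB_t=\phi(S_t^\star)-\ell_t(S_t^\star).
\]
As $\phi$ is convex and $2$-smooth,
\begin{equation}\label{eq:interp}
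\phi(S')\ge\phi(S)+\ip{\nabla\phi(S)}{S'-S}+\tfrac14\|\nabla\phi(S')-\nabla\phi(S)\|^2\qquad\text{for all }S,S'.
\end{equation}
In particular, $\cB_t\ge\frac14\|\bar X_t-x_t^\star\|^2=\frac14\|r_t+p_t\|^2$. We collect the descent terms in $\cD_t$ and the remainder terms in $\cR_t$:
\[
\cD_t=\|R_t\|^2+\gamma\|g_t\|^2+\tfrac a\gamma\|w_t\|^2+\eta\|r_t\|^2+a\cB_t,\qquad
\cR_t=\gamma\cD_t+\tfrac1\gamma\|N_t\|^2+\tfrac1a\|\bar E_t\|^2 .
\]
We repeatedly use $h\le\gamma$, $a\le\gamma$ and $\eta\le\gamma a$.

\begin{lemma}\label{lem:cons}
For sufficiently small $\gamma$,
\begin{align*}
\|\nu_t\|^2&\le C\gamma\cR_t, & \|\varepsilon_t\|^2&\le C\big(\|\delta_t\|^2+\gamma^2\|R_{t-1}\|^2+\cR_t\big),\\
\dd\|\delta_t\|^2&\le-\|\delta_t\|^2+C(\chi_t^2+\cR_t), & \gamma\,\dd(\chi_t^2)&\le-\tfrac14\chi_t^2+C\cR_t .
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:o}, since $a^2\|w_t\|^2\le\gamma^2\cD_t$. Next, $X_t-X_{t-1}=R_t^x-(1-h)R^x_{t-1}$, so $\|\pi_t\|\le\gamma(\|R_t\|+\|R_{t-1}\|)$. With \eqref{eq:eps} this gives the second bound. For the third, apply $\|(1-h)\delta+hv\|^2\le(1-h)\|\delta\|^2+h\|v\|^2$ to \eqref{eq:delta}, and use $\|c_t\|\le2\chi_t$.

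For the last, note that $V_t^y-H_t=N_t^y-R_t^y$ and $\|X_{t,\perp}\|\le\|g_t\|$. Hence $\|\Theta_{t,\perp}\|\le C(\chi_t+v_t)$, where $v_t=\|g_t\|+\|R_t\|+\|N_t\|$. Since $e^{-1/(2\tau)}\le1-\frac1{3\tau}$ and $h=\gamma/\tau$, for small $\gamma$ we get
\[
\chi_{t+1}\le\big(1-\tfrac1{4\tau}\big)\chi_t+\tfrac1{4\tau}\,C\gamma v_t .
\]
Square this using convexity, and use $\gamma/h=\tau$ and $\gamma^2v_t^2\le C\cR_t$.
\end{proof}

\subsection{Bound of the Dual Suboptimality}
Let $\varphi_0=\phi(0)+\frac14\|\nabla\phi(0)\|^2$ and $\dd\varphi_t=\phi(S_t^\circ)+\|\varepsilon_t\|^2-\varphi_t$. Define
\[
\Gamma_t=\varphi_t-\phi^\star(u_t),\qquad\zeta_t=w_t+a(o_t-S_t^\star)\in\cF_0,\qquad\cE_t=\Gamma_t+\tfrac1{2\gamma}\|\zeta_t\|^2 .
\]

\begin{lemma}\label{lem:dual}
For sufficiently small $\gamma$, we have $\Gamma_t\ge\frac\mu8\|o_t-S_t^\star\|^2$ and
\[
\dd\big(\cE_t+\psi(u_t)\big)\le-\tfrac a2\cE_t-\tfrac19\cD_t+2\|\varepsilon_t\|^2+C\cR_t .
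\]
\end{lemma}
\begin{proof}
\emph{Step 1: a lower bound on $\varphi_t$.} We claim that, for every $S$,
\begin{equation}\label{eq:inv}
\varphi_t\ge\phi(S)+\ip{\nabla\phi(S)}{o_t-S}+\tfrac18\|\hat G_t-\nabla\phi(S)\|^2 .
\end{equation}
For $t=0$ this follows from \eqref{eq:interp} with $S'=0$. Since $\|G_t-\nabla\phi(S_t^\circ)\|\le2\|\varepsilon_t\|$, inequality \eqref{eq:interp} also gives
\[
\phi(S_t^\circ)+\|\varepsilon_t\|^2\ge\phi(S)+\ip{\nabla\phi(S)}{S_t^\circ-S}+\tfrac18\|G_t-\nabla\phi(S)\|^2 .
\]
Add $h$ times this to $1-h$ times \eqref{eq:inv}. As $o_{t+1}=(1-h)o_t+hS_t^\circ$, convexity of the squared norm proves \eqref{eq:inv} at $t+1$.

Taking $S=o_t$ gives $\varphi_t\ge\phi(o_t)$, so strong convexity on $\cF_{u_t}$ yields the first claim. Equivalently, $a^2\|o_t-S_t^\star\|^2\le\frac\gamma2\Gamma_t$. Taking $S=S_t$ gives $\varphi_t\ge\ell_t(o_t)+\frac18\|R_t\|^2$. We now drop the index $t$.

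\emph{Step 2: the gap.} By Step 1,
\[
\varphi=(1-a)\varphi+a\phi(S^\star)+a\Gamma\ge(1-a)\big(\ell(o)+\tfrac18\|R\|^2\big)+a\big(\ell(S^\star)+\cB\big)+a\Gamma .
\]
Smoothness gives $\phi(S^\circ)\le\ell(S^\circ)+\|\varepsilon\|^2$, and \eqref{eq:star} gives $\dd\phi^\star(u)\ge\eta\ip{x^\star}r$. By \eqref{eq:o},
\[
\ell(S^\circ)-(1-a)\ell(o)-a\ell(S^\star)=\ip G{\dd o+a(o-S^\star)}=\ip g{\zeta-\gamma g+\nu}+\eta\ip{\bar X}r .
\]
Also $\ip g\nu\le\frac\gamma4\|g\|^2+C\cR$ by Lemma~\ref{lem:cons}. Therefore
\begin{equation}\label{eq:s2}
\dd\Gamma\le-a\Gamma-a\cB-\tfrac19\|R\|^2-\tfrac{3\gamma}4\|g\|^2+\ip g\zeta+\eta\ip{r+p}r+2\|\varepsilon\|^2+C\cR .
\end{equation}

\emph{Step 3: the anchor.} By \eqref{eq:star}, $\dd\psi(u)\le\eta\ip pr+\frac{h\eta^2}2\|r\|^2$. Hence
\begin{equation}\label{eq:s3}
\dd\psi(u)+\eta\ip{r+p}r\le2\eta\ip{r+p}r-\tfrac{3\eta}4\|r\|^2\le2\eta\|r+p\|^2-\tfrac\eta4\|r\|^2\le8\gamma a\cB-\tfrac\eta4\|r\|^2 .
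\end{equation}

\emph{Step 4: the momentum.} By \eqref{eq:rec} and \eqref{eq:o}, $\dd\zeta=-aw-\gamma g+\omega$, where
\[
\omega=\gamma[0,\bar E^y]+a\big(-\gamma g+\nu+[\eta r,0]\big)-a\,\dd S^\star .
\]
From \eqref{eq:star}, $a^2\|\dd S^\star\|^2\le\frac\gamma2\eta^2\|r\|^2$. Thus
\[
\|\omega\|^2\le C\big(\gamma^2\|\bar E\|^2+a^2\gamma^2\|g\|^2+a^2\|\nu\|^2+\gamma\eta^2\|r\|^2\big)\le Ca\gamma\cR,
\]
and so $\|\dd\zeta\|^2\le C\cR$. We have $\dd\|\zeta\|^2=2\ip\zeta{\dd\zeta}+h\|\dd\zeta\|^2$, and
\[
2\ip\zeta w=\|\zeta\|^2+\|w\|^2-a^2\|o-S^\star\|^2,\qquad\ip\zeta\omega\le\tfrac a4\|\zeta\|^2+\tfrac1a\|\omega\|^2 .
\]
These give
\begin{equation}\label{eq:s4}
\tfrac1{2\gamma}\dd\|\zeta\|^2\le-\ip g\zeta-\tfrac a{4\gamma}\|\zeta\|^2-\tfrac a{2\gamma}\|w\|^2+\tfrac a4\Gamma+C\cR .
\end{equation}
Adding \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4} proves the lemma.
\end{proof}

\subsection{Fundamental Inequality}
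\begin{lemma}\label{lem:fund}
There are absolute constants $C_1,C_2,C_3\ge1$ and $\gamma>0$ such that
\[
\cL_t=\cE_t+C_1\|\delta_t\|^2+C_2\gamma\chi_t^2+\gamma h\|R_{t-1}\|^2
\]
satisfies, on every sample path,
\begin{equation}\label{eq:fund}
\dd\big(\cL_t+\psi(u_t)\big)\le-\tfrac a2\cL_t-\tfrac1{10}\cD_t+C_3\big(\|N_t\|^2+\tfrac1a\|\bar E_t\|^2\big).
\end{equation}
With this $\gamma$ fixed, $\E\cL_0\le C\kappa\Lambda_0^2$ and
\begin{equation}\label{eq:ctrl}
\|w_t\|^2+\|\delta_t\|^2+\|\dd[U_t,Y_t]\|^2+\tfrac1\kappa\|o_t-S_t^\star\|^2\le C\cL_t,\qquad\eta\|p_t\|^2\le C\cD_t .
\end{equation}
\end{lemma}
\begin{proof}
We have $\dd(\gamma h\|R_{t-1}\|^2)\le\cR_t-\gamma\|R_{t-1}\|^2$. By Lemmas~\ref{lem:cons} and~\ref{lem:dual}, the left side of \eqref{eq:fund} is at most
\[
-\tfrac a2\cE_t-\tfrac19\cD_t-(C_1-C)\|\delta_t\|^2-\big(\tfrac{C_2}4-CC_1\big)\chi_t^2-(\gamma-C\gamma^2)\|R_{t-1}\|^2+C(C_1+C_2)\cR_t
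\]
for one constant $C\ge1$. Take $C_1=2C$ and $C_2=8CC_1$. Then take $\gamma$ small enough for those lemmas and for $C(C_1+C_2)\gamma\le\frac1{90}$. This proves \eqref{eq:fund}.

The bounds \eqref{eq:ctrl} follow from $\|w_t\|^2\le2\|\zeta_t\|^2+\gamma\Gamma_t$, Lemma~\ref{lem:dual}, \eqref{eq:rec}, and $\|p_t\|^2\le8\cB_t+2\|r_t\|^2$. Finally, $\|\nabla\phi(0)\|\le\|G_0\|+2\|S_0\|\le3\Lambda_0$, so strong convexity gives $\Gamma_0\le C\kappa\Lambda_0^2$. Also $\|\zeta_0\|^2\le\Gamma_0$, $\chi_0=0$, and $\E\|\delta_0\|^2=\E\|V_0^x\|^2\le\Lambda_0^2$.
\end{proof}

\subsection{Bound of Stochastic Gradient Estimate}
Let
\[
\Sigma^2=\sigma^2+B^2\big(\max\E\|X_t\|^2+\max\E\|Y_t\|^2\big),
\]
where the maxima run over all $\theta\in\{0,\dots,n\}$ and $t\le2n+\theta$. This number is finite, because each iteration preserves square integrability. It bounds the oracle variance at every query, averaged over agents and in expectation. Put
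\[
\mathsf e_t=\E\|E_t\|^2,\qquad\mathsf n_t=\E\|N_t\|^2,\qquad\mathsf x_t=\E\|X_t-X_{t-1}\|^2 .
\]

\begin{lemma}\label{lem:noise}
There are absolute constants $C_4,\vartheta>0$ such that the following holds whenever $C_b\ge1/\vartheta$. For $k=0,1$, let
\[
\Psi_t^k=\E\cL_t+2C_3(\mathsf n_t+2\lambda_k\mathsf e_t)+C_4\min\{\lambda_k,\vartheta a/h\}\,\mathsf x_t .
\]
If iteration $t$ uses $\beta_k$ and batch size $b$, then
\begin{equation}\label{eq:Psi}
\Psi^k_{t+1}+\E\psi(u_{t+1})\le\big(1-\tfrac{\beta_k}8\big)\Psi_t^k+\E\psi(u_t)-\tfrac h{10}\E\big[\cD_t+a\cL_t+\tfrac1a\|\bar E_t\|^2\big]+\frac{C\lambda_k\beta_k^2\Sigma^2}b .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$. Write $E_{t+1}=(1-\beta)E_t+\cM_{t+1}$. Each block of each row of $\cM_{t+1}$ is an average of $b$ terms. Each term is $\beta$ times the oracle error at the new point, plus $1-\beta$ times the difference of the errors at the new and old points. Given everything computed before the samples are drawn, these terms are centered and independent, also across agents. The rows of $E_0$ are centered and independent too. So the rows of $E_t$ are uncorrelated, and $\E\|\bar E_t\|^2=\mathsf e_t/M$. Since $\lambda\beta\ge h/(aM)$,
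\begin{equation}\label{eq:mean}
\tfrac ha\E\|\bar E_t\|^2\le\lambda\beta\mathsf e_t .
\end{equation}
Assumption~\ref{as:oracle} and \eqref{eq:ctrl} give
\[
\E\|\cM^x_{t+1}\|^2\le\tfrac2b\big(\beta^2\Sigma^2+\gamma^2\mathsf x_t+Ch^2\E\cL_t\big).
\]
The same bound holds for $\cM^y_{t+1}$ with $\mathsf x_{t+1}$ in place of $\mathsf x_t$. Next,
\[
X_{t+1}-X_t=U_{t+1}-U_t-\big(\nabla_xF(X_t,Y_{t+1})-\nabla_xF(X_{t-1},Y_t)\big)+\beta E_t^x-\cM^x_{t+1},
\]
and the last term is uncorrelated with the others. Put $\mathsf r_t=h^2\E\cL_t+\beta^2\mathsf e_t$. As $5\gamma^2\le\frac12$, we obtain
\begin{equation}\label{eq:xm}
\mathsf x_{t+1}\le\tfrac12\mathsf x_t+C\big(\mathsf r_t+\beta^2\Sigma^2/b\big),\qquad
\E\|\cM_{t+1}\|^2\le\tfrac Cb\big(\beta^2\Sigma^2+\mathsf x_t+\mathsf r_t\big).
\end{equation}
Since $N_{t+1}=(1-h)N_t-\beta E_t+\cM_{t+1}$, we have $\mathsf n_{t+1}\le(1-h)\mathsf n_t+\frac{\beta^2}h\mathsf e_t+\E\|\cM_{t+1}\|^2$. Also $\mathsf e_{t+1}\le(1-\beta)\mathsf e_t+\E\|\cM_{t+1}\|^2$. Using $\beta\le h$ and $\lambda\ge1$,
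\begin{equation}\label{eq:ne}
\mathsf n_{t+1}+2\lambda\mathsf e_{t+1}\le\mathsf n_t+2\lambda\mathsf e_t-(h\mathsf n_t+\lambda\beta\mathsf e_t)+3\lambda\E\|\cM_{t+1}\|^2 .
\end{equation}

Let $\varpi=\min\{\lambda,\vartheta a/h\}$. Every batch has $b\ge\max\{1,C_b\lambda h/a\}$, so $\lambda/b\le\varpi\le\lambda$. By \eqref{eq:fund} and \eqref{eq:mean}--\eqref{eq:ne}, the increment of $\Psi_t+\E\psi(u_t)$ is at most
\[
-\tfrac{ah}2\E\cL_t-\tfrac h{10}\E\cD_t-C_3(h\mathsf n_t+\lambda\beta\mathsf e_t)-\big(\tfrac{C_4}2-C\big)\varpi\mathsf x_t+C(1+C_4)\Big(\varpi\mathsf r_t+\frac{\lambda\beta^2\Sigma^2}b\Big).
\]
Here $\varpi\mathsf r_t\le\vartheta(ah\E\cL_t+\lambda\beta\mathsf e_t)$. Choose $C_4=4C$, and then $\vartheta$ with $C(1+C_4)\vartheta\le\frac14$. Since $\beta\le ah$,
\[
\tfrac\beta8\Psi_t\le\tfrac{ah}8\E\cL_t+\tfrac{C_3}2(h\mathsf n_t+\lambda\beta\mathsf e_t)+\tfrac{C_4}8\varpi\mathsf x_t .
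\]
After this amount is used, the terms $-\frac h{10}\E\cD_t-\frac{ah}8\E\cL_t-\frac14\lambda\beta\mathsf e_t$ remain. Applying \eqref{eq:mean} once more gives \eqref{eq:Psi}.
\end{proof}

\section{Complexity Analysis}
We first bound the variance along the trajectory. Let $s=\Sigma^2/(C_b\bar\sigma^2)$. Since $a^2\le1/\kappa$, we have $\lambda_k\beta_k^2\Sigma^2/b_k\le ahs\epsilon^2\varsigma^2/J_k^2$. So the last term of \eqref{eq:Psi} is at most
\begin{equation}\label{eq:force}
\begin{cases}
Cahs\epsilon^2&\text{in phase II},\\[1mm]
\dfrac{Cs\beta_0}\kappa\min\big\{\bar\sigma^2,\ J_0\epsilon^2e^{\beta_0(n-j)/16}\big\}&\text{at iteration $j$ of phase I or III}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:phases}
For a sufficiently large absolute constant $C_b$, we have $s\le1$. Moreover, for every $\theta\in\{0,\dots,n\}$,
\[
\sum_{t=n}^{n+\theta-1}h\,\E\cD_t\le CK\epsilon^2,\qquad\quad\Psi_t^0\le\frac{CJ_0\epsilon^2}\kappa\quad\text{for }T-n_0\le t\le T .
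\]
\end{lemma}
\begin{proof}
In phases I and III, $u_t$ is constant. If such a phase starts at time $t_0$, then \eqref{eq:Psi}, \eqref{eq:force} and a geometric sum give
\begin{equation}\label{eq:settle}
\Psi^0_{t_0+j}\le e^{-\beta_0j/8}\Psi^0_{t_0}+\frac{Cs}\kappa\min\big\{\bar\sigma^2,\ J_0\epsilon^2e^{\beta_0(n-j)/16}\big\},\qquad0\le j\le n .
\end{equation}
We have $n_0\le n/2$ and $n\beta_0\ge64\iota$. Thus $e^{-\beta_0j/8}\le e^{-4\iota}$ for $j\ge n-n_0$. Note also that $e^{4\iota}\ge\max\{\kappa^2\Lambda_0^2/\epsilon^2,\kappa K\}$.

\emph{Phase I.} We have $\mathsf e_0=\mathsf n_0\le\sigma^2/K$, $\mathsf x_0=0$ and $\lambda_0\le C\kappa K$, so $\Psi_0^0\le C\kappa\Lambda_0^2$. By \eqref{eq:settle}, $\Psi_n^0\le C(1+s)J_0\epsilon^2/\kappa$.

\emph{Phase II.} At every time $\Psi_t^0\le\Psi_t^1\le(J_1/J_0)\Psi_t^0$. Hence $\Psi_n^1\le C(1+s)K\epsilon^2$. Sum \eqref{eq:Psi}, using $nah\le CK$, $u_n=0$ and $\psi(0)-\inf\psi\le\Delta\le CK\epsilon^2$. For $n\le t\le n+\theta$ this gives
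\begin{equation}\label{eq:desc}
\Psi_t^1+\sum_{i=n}^{t-1}h\,\E\cD_i\le C(1+s)K\epsilon^2 .
\end{equation}
The anchor moves only in this phase. By Cauchy--Schwarz, at all times,
\[
\E\|u_t\|^2\le nh\gamma a\sum_{i=n}^{n+\theta-1}h\gamma a\,\E\|r_i\|^2\le C(1+s)K^2\epsilon^2 .
\]

\emph{Closing the bound on $\Sigma$.} By \eqref{eq:settle} and \eqref{eq:desc}, in all three phases,
\[
\Psi_t^0\le C\big(\kappa\Lambda_0^2+(1+s)K\epsilon^2+s\bar\sigma^2/\kappa\big).
\]
Write $o_t=(o_t-S_t^\star)+(S_t^\star-S_0^\star)+(S_0^\star-o_0)$. Then \eqref{eq:star} and \eqref{eq:ctrl} give $\|o_t\|^2\le C\kappa(\cL_t+\|u_t\|^2+\cL_0)$. By \eqref{eq:pos},
\begin{equation}\label{eq:radius}
\E\|[U_t-E_t^x,Y_t]\|^2\le C\big(\kappa^2\Lambda_0^2+(1+s)\kappa K^2\epsilon^2+s\bar\sigma^2\big).
\end{equation}
Moreover, $\|X_t\|\le\|U_t-E_t^x\|+\Lambda_0+\gamma\|X_{t-1}\|+\gamma\|Y_t\|$. Taking $L^2$ norms and the maximum over $t$ shows that $\E\|X_t\|^2$ also obeys the bound in \eqref{eq:radius}. All these estimates are uniform in $\theta$. Since $B\le2L$, the definition of $\bar\sigma$ now gives $\Sigma^2\le C(1+s)\bar\sigma^2$, that is, $C_bs\le C(1+s)$. This $C$ does not depend on $C_b$. Choosing $C_b=\max\{2C,1/\vartheta\}$ yields $s\le1$.

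The remaining claims follow from \eqref{eq:desc} and from \eqref{eq:settle} with $t_0=n+\theta$, since $\beta_0n_0\le2$.
\end{proof}

Next we pass from the proximal point to the output. The superscript $\av$ denotes the average over $T-n_0\le t<T$. In this window $p_t$, $z_t^\star$ and $S_t^\star$ are constant, and we write them as $p$, $z^\star$ and $[U^\star,y^\star]$.

\begin{lemma}\label{lem:out}
On every sample path, $\mathrm{Err}\le C\big(\|p\|^2+\kappa\cB^{\av}+\kappa\cL^{\av}+\kappa^2\|g^{\av}\|^2\big)$.
\end{lemma}
\begin{proof}
Let $\tilde f_i(x,y)=f_i(x,y)+\frac12\|x\|^2-\ip{u_i^\star}x$, and let $\tilde f$ be the average of the $\tilde f_i$. Each $\tilde f_i$ is $2$-smooth and $\frac12$-strongly convex in $x$, with $\nabla_x\tilde f_i(z^\star)=0$. Also $\tilde f(z^\star)=-\phi([U^\star,y^\star])$. For every $y$, concavity of $f_i(x_{i,t},\cdot)$ gives
\[
\frac1M\sum_i\tilde f_i(x_{i,t},y)\le-\ell_t([U^\star,y])=\tilde f(z^\star)+\cB_t-\ip{g_t}{[0,y-y^\star]} .
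\]
Take $y=y^*(\bar x)$ and $z=(\bar x,y)$. Averaging over the window and using convexity in $x$,
\[
\frac1M\sum_i\tilde f_i(x_i^{\av},y)\le\tilde f(z^\star)+\cB^{\av}+\|g^{\av}\|\,\|z-z^\star\| .
\]
Convexity also gives $\tilde f_i(z)\le\tilde f_i(x_i^{\av},y)+\|\nabla_x\tilde f_i(z)\|\,\|x_i^{\av}-\bar x\|$. Here $\|\nabla_x\tilde f_i(z)\|\le2\|z-z^\star\|$ and $\|X^{\av}_\perp\|\le\|g^{\av}\|$. Therefore
\[
\tilde f(z)-\tilde f(z^\star)\le\cB^{\av}+3\|g^{\av}\|\,\|z-z^\star\| .
\]
Since $y$ maximizes $\tilde f(\bar x,\cdot)$,
\[
\tilde f(z)\ge\tilde f(\bar x,y^\star)+\tfrac\mu2\|y-y^\star\|^2\ge\tilde f(z^\star)+\tfrac\mu2\|z-z^\star\|^2 .
\]
Hence $\|z-z^\star\|^2\le C(\kappa\cB^{\av}+\kappa^2\|g^{\av}\|^2)$. Now $\|\nabla\Phi(\bar x)-p\|\le L\|z-z^\star\|$. By \eqref{eq:pos} and \eqref{eq:ctrl}, $\|Y^{\av}-y^\star\|^2\le C\kappa\cL^{\av}$. These bounds control all three terms of $\mathrm{Err}$.
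\end{proof}

\subsection{The Proof of Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Sum \eqref{eq:Psi} over the output window. By Lemma~\ref{lem:phases}, \eqref{eq:force} and $ahn_0\ge J_0$,
\[
\E\big[\cB^{\av}+\cL^{\av}+\kappa\|\bar E^{\av}\|^2\big]\le C\epsilon^2/\kappa .
\]
Summing the recursion for $w_t$ in \eqref{eq:rec} gives
\[
\gamma g^{\av}=\frac{w_{T-n_0}-w_T}{hn_0}-2aw^{\av}+\gamma[0,(\bar E^y)^{\av}] .
\]
Both endpoints satisfy $\E\|w_t\|^2\le CJ_0\epsilon^2/\kappa$, and $hn_0\ge J_0/a$. Also $\|w^{\av}\|^2\le C\cL^{\av}$. Thus $\E\|g^{\av}\|^2\le C\epsilon^2/\kappa^2$. For each fixed $\theta$, Lemma~\ref{lem:out} now gives
\[
\E[\mathrm{Err}]\le C\big(\epsilon^2+\E\|p_{n+\theta}\|^2\big).
\]
The law of $p_{n+\theta}$ is the same as in the run whose second phase has length $n$. For that run, \eqref{eq:ctrl} and Lemma~\ref{lem:phases} give
\[
\frac1n\sum_{\theta=0}^{n-1}\E\|p_{n+\theta}\|^2\le\frac{CK\epsilon^2}{nh\gamma a}\le C\epsilon^2 .
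\]
Averaging over $\theta$ proves $\E[\mathrm{Err}]\le C\epsilon^2$.

\emph{Cost.} We have $T\le3n=\cO(\sqrt\kappa\,\tau K)$. An iteration costs each agent $4b$ calls. Initialization and rounding up the batch sizes cost $\cO(n)$ in total. Put $1/M'=1/M+1/(\kappa J_0)$, so that $\lambda_k\le C\kappa J_k/M'$. Phases I and III cost
\[
\cO\Big(nb_0+\frac{b_0\kappa\varsigma^2}{J_0^2\beta_0}\Big)=\cO\Big(\frac{\kappa^2KJ_0+\kappa^3\varsigma^2}{M'}\Big),
\]
and phase II costs $\cO(nb_1\varsigma^2/J_1^2)=\cO(\kappa^2K\varsigma^2/(J_1M'))$. Since $J_0\le\varsigma$ and $1/J_1\le1/\varsigma+1/K$, the total is $\cO\big(n+(\kappa^2K\varsigma+\kappa^3\varsigma^2)/M'\big)$. This is \eqref{eq:cost}.
\end{proof}

\section{Lower Bounds}
We return to the original scale. Auxiliary symbols in this section are local to each proof.

\subsection{Proof of Theorem~\ref{thm:sample}}
All agents hold the same function and oracle. Let $k=\sqrt\kappa/4$. In both constructions, stationarity forces a dual coordinate to be of order $\sqrt\kappa\Delta/\epsilon$, and the remaining signal and its noise both scale with that coordinate.

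\begin{proof}[Proof of (i)]
Assume $\kappa\ge12$ and $\epsilon^2\le2^{-12}L\Delta$. Set
\[
D=\frac\Delta{8\epsilon},\qquad\nu=\frac{16\epsilon}D\le\frac L8,\qquad\vartheta=\frac{2^{12}\epsilon^2}{\kappa^{3/2}\Delta}\le\mu .
\]
Consider two instances, with $\xi\sim\mathcal N(\pm\vartheta,B^2/16)$. The oracle returns the gradient of
\[
\tfrac\nu2(x_1-D)^2-\mu(y_1-kx_1)^2-\mu y_2^2+\tfrac L4x_2y_2+\xi y_1y_2 ,
\]
and $f_\pm$ is the expectation of this function. The Hessian of $f_\pm$ has norm at most $L/4+3\mu\le L/2$. Its strong concavity modulus is $2\mu-\vartheta\ge\mu$. The oracle error is linear in $y$ and has variance $B^2\|y\|^2/16$. As $L^2/4+B^2/16\le L^2$, Assumption~\ref{as:oracle} holds with $\sigma=0$.

Maximizing over $y_1-kx_1$ and then over $y_2$ gives
\[
\Phi_\pm(x)=\frac\nu2(x_1-D)^2+\frac{l_\pm^2}{4\mu'},\qquad l_\pm=\frac L4x_2\pm\vartheta kx_1,\qquad\mu'=\mu-\frac{\vartheta^2}{4\mu}\in(0,\mu].
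\]
So $\Phi_\pm(0)-\inf\Phi_\pm=\nu D^2/2=\Delta$. Further,
\[
\partial_2\Phi_\pm=\frac{Ll_\pm}{8\mu'},\qquad\partial_1\Phi_\pm=\nu(x_1-D)\pm\frac{4\vartheta k}L\,\partial_2\Phi_\pm,\qquad\frac{4\vartheta k}L\le1 .
\]
Suppose $\|\nabla\Phi_\pm(x)\|\le4\epsilon$. Then $|l_\pm|\le32\epsilon/\kappa$ and $\nu|x_1-D|\le8\epsilon$. The latter gives $x_1\ge D/2$, so $\vartheta kx_1\ge64\epsilon/\kappa$. Hence $\pm x_2<0$.

By Markov's inequality, the sign of $\hat x_2$ identifies the instance with probability at least $3/4$. The two output laws are therefore at total variation distance at least $1/2$. With a budget of $N$ samples, the output is a function of $\xi_1,\dots,\xi_N$ and independent randomness. The Kullback--Leibler divergence between the two laws of these samples is $32N\vartheta^2/B^2$. Pinsker's inequality gives
\[
N\ge\frac{B^2}{64\vartheta^2}=\Omega(\kappa^3B^2\Delta^2\epsilon^{-4}).\qedhere
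\]
\end{proof}

\begin{proof}[Proof of (ii)]
We use the construction of \cite[Lemmas 2 and 4]{Arj}. There is an absolute constant $c_0$ with the following property. For all $N\ge1$ and $p\in(0,1]$, there are a smooth $H:\R^N\to\R$ and an unbiased estimator $\mathsf g(v;\xi)$ of $\nabla H(v)$, with $\xi\sim\mathrm{Bernoulli}(p)$, such that:
\begin{itemize}
\item $\nabla H$ is $c_0$-Lipschitz, $\|\nabla H\|_\infty\le c_0$, and $\|\nabla H(v)\|>1$ whenever $|v_N|<1$;
\item $\mathsf g$ has variance at most $c_0^2/p$, and $\E\|\mathsf g(v;\xi)-\mathsf g(v';\xi)\|^2\le c_0^2\|v-v'\|^2/p$;
\item if $v$ is supported on the first $j$ coordinates, then $\mathsf g(v;\xi)$ is supported on the first $j+\xi$.
\end{itemize}
Their $H$ is a sum of $N$ uniformly bounded terms, so we may also assume $|H|\le c_0N$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Assume $\kappa\ge\max\{8,c_0,\|\chi'\|_\infty\}$, and set
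\[
q=\frac{2\epsilon}k,\qquad D=\frac\Delta{8q},\qquad\lambda=\frac{BD}L,\qquad N=\Big\lfloor\frac L{c_0B}\Big\rfloor\ge1,\qquad p=\Big(\frac{4c_0q}{BD}\Big)^2 .
\]
For $x=(x_0,x')$ and $y=(y_0,y')$ in $\R\times\R^N$, define
\[
\Upsilon(y)=\frac{2q}D(y_0-D)^2+q\lambda\,\chi(y_0/D)\big(H(y'/\lambda)-c_0N\big),\qquad f(x,y)=\Upsilon(y)-\mu\|y-kx\|^2 .
\]
The passage from $\Upsilon$ to $f$ is the quadratic lifting of \cite{ZWY}. The oracle replaces $\nabla H$ by $\mathsf g$ in $\nabla_{y'}f$ and is otherwise exact.

The function $v\mapsto\Upsilon(Dv)$ does not depend on $\epsilon$ and has a Lipschitz gradient. As $\epsilon\to0$, we have $q\to0$ and $D\to\infty$. So for small $\epsilon$, $\Upsilon$ is $\mu$-smooth, $p\le1$, $q/(2\mu)<\lambda$ and $8q^2/\mu\le\Delta/2$. Then $f$ is $\mu$-strongly concave, with smoothness constant at most $3\mu+L/8\le L/2$. Since $\Phi(x)\ge\Upsilon(kx)$ and $\|\nabla\Upsilon(0)\|=4q$,
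\[
\Phi(0)-\inf\Phi\le\Upsilon(0)-\inf\Upsilon+\frac{8q^2}\mu\le2qD+2c_0Nq\lambda+\frac\Delta2\le\Delta .
\]
The variance is at most $\chi(y_0/D)^2B^2D^2/16\le B^2y_0^2$. The oracle error is Lipschitz in mean square with constant at most $\frac{c_0q}{\sqrt p}\big(\frac1\lambda+\frac{\|\chi'\|_\infty}D\big)\le\frac L2$. Hence Assumptions~\ref{as:f} and~\ref{as:oracle} hold.

Suppose $\|\nabla\Phi(x)\|\le2\epsilon$, and let $y=y^*(x)$. Since $\nabla\Phi(x)=2\mu k(y-kx)=k\nabla\Upsilon(y)$, we get $\|\nabla\Upsilon(y)\|\le q$ and $\|y-kx\|<\lambda$. From $\partial_0\Upsilon(y)\le4q(y_0-D)/D$ it follows that $y_0\ge3D/4$, so $\chi(y_0/D)=1$. Thus $\|\nabla H(y'/\lambda)\|\le1$. This forces $|y'_N|\ge\lambda$, and hence $x'_N\ne0$.

A successful algorithm therefore has $\hat x'_N\ne0$ with probability at least $1/2$. The largest index of a coordinate of $x'$ or $y'$ known to any agent grows by at most $\xi$ with each sample. By Markov's inequality, the budget must be at least $N/(2p)=\Omega(\kappa^2BL\Delta^2\epsilon^{-4})$.
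\end{proof}

\subsection{Proof of Theorem~\ref{thm:comm}}
We use a chain of the type in \cite{CDHS}. Its links are stretched by dual paths as in \cite{Li21,Zhang21}, and then split among distant agents as in \cite{Scaman,Liang}.

\begin{proof}
\emph{The network.} Let $M=3\lfloor1/(12(1-\rho))\rfloor$. Put $W_{i+1,i}=i(M-i)/M^2$, and $W_{ij}=1/M^2$ for $i<j$. All other off-diagonal entries are zero. The off-diagonal sums of row $i$ and of column $i$ both equal $(i(M-i)+i-1)/M^2\le\frac12$. Choose the diagonal so that $W$ is doubly stochastic. Then $2W-\mathbf I$ is doubly stochastic too, so $\|(2W-\mathbf I)v\|\le\|v\|$. For $v\perp\mathbf 1$ this gives
\[
\|Wv\|^2\le v^\top Wv\le\|v\|^2-\frac1{2M^2}\sum_{i<j}(v_i-v_j)^2=\Big(1-\frac1{2M}\Big)\|v\|^2 .
\]
Hence $\|W-\Pi\|_2\le1-\frac1{4M}\le\rho$.

For the symmetric case, let $\mathbf L_M$ be the Laplacian of the path on $M=3\lfloor1/(3\sqrt{1-\rho})\rfloor$ nodes, and let $W=\mathbf I-\frac14\mathbf L_M$. Then $\|W-\Pi\|_2=1-\sin^2\frac\pi{2M}\le1-M^{-2}\le\rho$. In both networks, a message needs at least $M/3$ rounds to get from the first third of the agents to the last third.

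\emph{The primal chain.} Let $\Upsilon'(s)=-2\min\{|s|,(1-s)_+\}$ and $\Upsilon(0)=0$, so that $\Upsilon\ge-\frac12$. With $x_0\equiv1$ and $N\ge1$, let
\[
\Phi_0(x)=\sum_{j=1}^N\big(\tfrac12(x_j-x_{j-1})^2+\Upsilon(x_j)\big).
\]
Then $\Phi_0(0)-\inf\Phi_0\le N$. We claim that $x_N=0$ implies $g\triangleq\|\nabla\Phi_0(x)\|>\frac13$. If a smallest coordinate $x_j$ is negative, then $\partial_j\Phi_0\le2x_j$. So all coordinates are at least $-g/2$. Let $j$ be the first index with $x_j\le\frac12$. If $j=N$, then $\partial_N\Phi_0=-x_{N-1}<-\frac12$. Otherwise
\[
-g\le\partial_j\Phi_0=2x_j-2|x_j|-x_{j-1}-x_{j+1}<-\tfrac12+\tfrac g2 .
\]
The claim follows in both cases.

\emph{The dual paths.} Let $n=\lfloor\sqrt{\kappa/10}\rfloor\ge2$ and $\mathsf Q=(n^{-2}\mathbf I+\mathbf L_n)^{-1}$. The constant eigenvector gives $\mathsf Q_{11}=\mathsf Q_{nn}\ge n$. Since $y^\top\mathbf L_ny\ge(y_1-y_n)^2/(n-1)$,
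\[
0\le2(\mathsf Q_{11}-\mathsf Q_{1n})=\max_y\big\{2(y_1-y_n)-y^\top\mathsf Q^{-1}y\big\}\le n-1 .
\]
Thus $\mathsf Q_{1n}\ge n/2\ge1$, and $c\triangleq\mathsf Q_{11}/\mathsf Q_{1n}-1\in[0,1]$. With $y_j\in\R^n$, define
\[
f_0(x,y)=\sum_{j=1}^N\Big(\frac{x_{j-1}y_{j,1}-x_jy_{j,n}}{\sqrt{\mathsf Q_{1n}}}-\frac12y_j^\top\mathsf Q^{-1}y_j-\frac c2(x_{j-1}^2+x_j^2)+\Upsilon(x_j)\Big).
\]
Maximizing each quadratic gives $\max_yf_0=\Phi_0$.

\emph{Splitting and scaling.} Number the coordinates $y_{1,1},\dots,y_{1,n},x_1,y_{2,1},\dots,x_N$ from $1$ to $N(n+1)$, and give the constant $x_0$ the number $0$. Then $f_0$ is a separable part plus a sum of links, where link $l$ couples coordinates $l-1$ and $l$. A link is either a bilinear term or a term $-\frac12(y_{j,i}-y_{j,i+1})^2$. Each link is $2$-smooth and concave in $y$. The separable part is $4$-smooth and $n^{-2}$-strongly concave in $y$, and its derivative vanishes in any coordinate that is zero.

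Give every agent the separable part. Add three times the odd links for the first third of the agents, and three times the even links for the last third. These local functions $f_{0,i}$ average to $f_0$. They are $10$-smooth, because links of equal parity involve disjoint coordinates. Finally, let
\[
\lambda=\frac{30\epsilon}L,\qquad N=\Big\lfloor\frac{L\Delta}{90\epsilon^2}\Big\rfloor,\qquad f_i(z)=\frac{L\lambda^2}{10}f_{0,i}(z/\lambda).
\]
Then Assumption~\ref{as:f} holds, and $x_N=0$ implies $\|\nabla\Phi(x)\|>\epsilon$.

The coordinates become known in order. Coordinate $l+1$ can first be found only by an owner of link $l+1$ who knows coordinate $l$. Until that happens, only owners of link $l$ can obtain coordinate $l$ from their oracle. So for each odd $l<N(n+1)$, a message must travel from the first third to the last third before coordinate $l+1$ is found. Reaching $x_N$ takes at least $\lfloor N(n+1)/2\rfloor M/3$ rounds. This proves both bounds.
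\end{proof}

\end{document}
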